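# Proper Bayes Minimax Estimators of a Normal Mean with Unknown Variance at the Critical Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_p(\theta,\sigma^2I)$ and $S\sim\sigma^2\chi^2_m$ be independent, and let the loss be $|\delta-\theta|^2/\sigma^2$. Strawderman found proper Bayes minimax estimators of $\theta$ when $m(p-4)>2p$. We show that this condition is not necessary: such estimators also exist when $m(p-4)=2p$. In the one-sample problem, three observations therefore suffice for $p=5$ and two for $p=6$. In these critical cases no proper Bayes minimax estimator is rotation equivariant, so the prior must break the symmetry of the problem. The cases $m(p-4)<2p$ are not decided here.

## 1. Introduction

We observe independent $X\sim N_p(\theta,\sigma^2I)$ and $S\sim\sigma^2\chi^2_m$, with both parameters unknown, and estimate $\theta$ under the loss
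$$|\delta-\theta|^2/\sigma^2. \tag{1.1}$$
A sample of size $n$ reduces to this form with $m=p(n-1)$. An estimator is minimax if and only if its risk never exceeds $p$, the risk of $X$.

Minimax improvements on $X$ for $p\ge3$ go back to Stein [7], James and Stein [3] and Baranchik [1]. For known variance, Strawderman [9, 10] showed that a spherically symmetric proper prior can give a minimax estimator exactly when $p\ge5$. For unknown variance he constructed such priors in [11] under the condition
$$m(p-4)>2p. \tag{1.2}$$
This asks for $n\ge4$ when $p=5$, for $n\ge3$ when $p=6$, and for $n\ge 2$ when $p\ge7$. The same inequality appears in the work of Maruyama and Strawderman [5] on priors that are proper given $\sigma$. Their admissible minimax estimators for all $p\ge3$ in [6] come from improper priors. Bhagwat, Strawderman and George [2] construct nonsymmetric proper Bayes minimax estimators for known variance and $p\ge5$, where symmetric ones also exist.

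We prove that proper Bayes minimax estimators exist when
$$m(p-4)=2p, \tag{1.3}$$
that is, for $(p,m)=(5,10),(6,6),(8,4),(12,3)$. The first two pairs are the one-sample problems $(p,n)=(5,3)$ and $(6,2)$. As a complement, we show that no spherically symmetric prior works in these cases. We know of no earlier proper Bayes minimax estimator for (1.1) outside the range (1.2).

The idea is to view the prior density of $\log\sigma^2$ as a profile that evolves with $\log|\theta|$. Under (1.3), minimaxity prevents the mass of the profile from decreasing in a spherically symmetric evolution. Two nearby peaks placed away from the origin can lower the mass slightly, but they deform the profile. Rapid oscillations in $\log\sigma^2$ restore its shape while giving back only part of the gain. Repeating this cycle makes the prior integrable.

Section 2 shows that such a cycle yields a proper Bayes minimax estimator. Section 3 constructs the cycle, Section 4 treats symmetric priors, and Section 5 contains remarks.

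## 2. A class of minimax estimators

Assume (1.3) throughout, and put
$$a=\frac m2,\qquad k=\frac{a+1}2,\qquad c=\frac{2(p-2)}{m+2}.$$
Then $p\ge5$, $a>1$, $2kc=p-2$ and $2ac=p$. We use the variables
$$s=S/2,\quad v=\log s,\quad \tau=\log\sigma^2,\quad y=e^{-\tau},\quad t=\log|x|,$$
and write $\zeta(t)=\operatorname{sech}(t/2)$. Let
$$K(z)=\frac{\exp\{(a+1)z-e^z\}}{\Gamma(a+1)},\qquad \mathcal Kg(\tau)=\int K(v-\tau)g(v)\,dv .$$
To a positive function $\mu(x,\tau)$ we attach the following functions of $(x,v)$:
$$f=\int e^{\tau-v}K(v-\tau)\mu\,d\tau,\qquad P=\int K(v-\tau)\mu\,d\tau=af-\partial_vf,\qquad \xi=\frac{\nabla f}{P}. \tag{2.1}$$
Here $\nabla$ acts on $x$. Define
$$\mathcal R\mu=\int K(v-\tau)\{\operatorname{div}\xi+\tfrac12e^{v-\tau}|\xi|^2\}\,dv
=\mathcal K\{\operatorname{div}\xi+\xi\cdot\partial_v\xi+k|\xi|^2\}. \tag{2.2}$$

Let the prior be $F(\theta,\tau)\,d\theta\,d\tau$, and let $\tilde F(\cdot,\tau)$ be the convolution of $F(\cdot,\tau)$ with $N(0,\sigma^2I)$. The Bayes estimator is $x+s\xi$, with $\xi$ computed from $\tilde F$. By Stein's identity [8], its risk is
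$$p+2a\sigma^2\,E\,\mathcal R\tilde F(X,\tau). \tag{2.3}$$
The bounds (2.9) below justify the identity for our priors.

Set
$$\operatorname{Div}\xi=|x|^2\operatorname{div}\xi-2(p-2)\,x\cdot\xi,\qquad
\mathcal S\mu=\int K(v-\tau)\{\operatorname{Div}\xi+\tfrac12e^{v-\tau}|x|^2|\xi|^2\}\,dv .$$
Suppose $T'(t)=w(t)-2c$. Replacing $\mu$ by $e^{aT}\mu(x,\tau-T)$ replaces $\xi$ by $\nabla T+\xi(x,v-T)$. By (2.2), the value of $|x|^2\mathcal R$ for the new function at $(x,\tau+T)$ is
$$\mathcal E(\mu,w)=\mathcal S\mu+w'+kw^2-(p-2)w+2kw\,\mathcal K(x\cdot\xi). \tag{2.4}$$
This expression is convex in $w$.

Fix a period $L$. A *profile* is a smooth, positive, $L$-periodic function of $\tau$. The *cost* of a piecewise smooth path of profiles $\mu_u$ is
$$\int\max_\tau\{-\mathcal K(\partial_uf/P)(\tau)\}\,du .$$
It may be negative. Let $\operatorname{cost}(\mu,\mu')$ be the infimum over paths from $\mu$ to $\mu'$. It satisfies the triangle inequality.

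**Theorem 1.** *Assume (1.3). There is $\eta_0=\eta_0(p,m)>0$ such that a proper Bayes minimax estimator exists whenever there are profiles $\mu^-,\mu^+$ and a smooth family of profiles $\mu(x,\cdot)$, $x\ne0$, with the following properties.*

(i) *$\mathcal S\mu\le0$. As $t\to\pm\infty$, the difference $\mu-\mu^\pm$ and its derivatives in $(t,x/|x|,\tau)$ are $O(\zeta)$.*

(ii) *$|x||\xi|+|x|^2|\nabla\xi|+|x||\nabla\log P|\le\eta_0\zeta(t)$.*

(iii) *$\operatorname{cost}(\mu^+,\mu^-)<0$.*

**Proof.** *Step 1: one cycle.* Take a smooth path $\mu_u$, $1\le u\le2$, from $\mu^+$ to $\mu^-$ that has negative cost and is constant near its ends. Choose a smooth $w_*$ on $\mathbb R$ with $\int w_*<0$ such that

- $w_*(u)>\max_\tau\{-\mathcal K(\partial_uf/P)\}$ on $[1,2]$;
- $w_*>0$ outside $(1,2)$, and $w_*$ is a multiple of $e^{-|u|}$ for large $|u|$.

For small $\eta$ put $I=[-1/\eta,2/\eta]$. Let $\mu^\circ$ equal $\mu$ for $|t|\le1/\eta-1$, and let it reach $\mu^\pm$ at $t=\pm1/\eta$ by a smooth cutoff. Let it equal $\mu_{\eta t}$ on $[1/\eta,2/\eta]$ and $\mu^-$ outside $I$. Put $w_1(t)=\eta w_*(\eta t)$. On $[1/\eta,2/\eta]$,
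$$\mathcal E(\mu^\circ,w_1)=-(p-2)\eta\{w_*+\mathcal K(\partial_uf/P)\}+O(\eta^2)<0 .$$
Let $\eta_1=1/(10k)$. By (2.4),
$$\mathcal E\le\mathcal S-2w\quad\text{wherever}\quad 0<w\le3\eta_1,\quad |w'|\le w/2,\quad |x||\xi|\le\eta_1. \tag{2.5}$$
The cutoff changes $\mathcal S\mu$ by $O(e^{-1/(2\eta)})$. Hence $\mathcal E(\mu^\circ,w_1)<0$ on all of $I$, provided $\eta_0\le\eta_1/2$ and $\eta$ is small.

For $0\le r\le1$, passing from $\mu^\circ$ to $1-r+r\mu^\circ$ multiplies $\xi$ by $rP/(1-r+rP)$. This factor lies in $[0,1]$, and its gradient is at most $|\nabla\log P|$ in norm. By (ii), a suitable $\eta_0(p,m)$ therefore gives $|x||\xi|\le\eta_1$ and $|\mathcal S|\le\eta_1\zeta+O(\eta)$ for all these mixtures. Put $w_0=\eta_1\zeta+C\eta\operatorname{sech}(\eta t)$, with $C$ large and then $\eta$ small. By (2.5),
$$\mathcal E(1-r+r\mu^\circ,w_0)<0\qquad(0\le r\le1).$$
Fix $\eta$.

*Step 2: a periodic family.* For large $\Lambda$, repeat $\mu^\circ$ with period $\Lambda$ in $t$, and replace $w_j$ by $\sum_n w_j(t-n\Lambda)$. Define a smooth family $(\mu_u,w_u)$, now indexed by $0\le u\le 1$, through three successive linear interpolations, suitably reparametrized:
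$$(1,c)\longrightarrow(1,w_0)\longrightarrow(\mu^\circ,w_0)\longrightarrow(\mu^\circ,w_1).$$
From here on $w_u$ refers to this family. Let $\bar w_u$ be its mean over a period, and put
$$\lambda_u=\frac{1+c}{1+c-\bar w_u/2},\qquad \hat\mu_u(x,\tau)=e^{a(1-\lambda_u)\tau}\mu_u(x,\lambda_u\tau).$$
We claim that for large $\Lambda$ there is $\gamma>0$ with
$$\mathcal E(\hat\mu_u,w_u)\le-\gamma\quad\text{for all }u,x,\tau. \tag{2.6}$$
In the last two stages $\lambda_u=1+O(1/\Lambda)$. Negativity on the translates of $I$ then follows from Step 1, convexity and continuity. Off these translates $\xi=0$, and (2.5) applies. In the first stage $\xi=0$ everywhere, and we use convexity and $kc^2-(p-2)c<0$. Periodicity and compactness give (2.6). Fix $\Lambda$, large enough also that $\bar w_u\le c$.

*Step 3: the prior.* Write $t=\log|\theta|$ and $z=t-\tau/2$. Let $u=u_*(\varepsilon z)$, where $u_*$ increases smoothly from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Define
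$$G(z)=\int_0^z\lambda_{u_*(\varepsilon z')}\,(2c-\bar w_{u_*(\varepsilon z')})\,dz',\qquad
\ell=(1+c)\tau+G(z)-\lambda_u\int_0^t(w_u(t')-\bar w_u)\,dt',$$
$$F(\theta,\tau)=\operatorname{sech}(\varepsilon\tau)\,e^{a(\tau-\ell)}\mu_u(\theta,\ell). \tag{2.7}$$
Uniformly in small $\varepsilon$,
$$F\asymp\sigma^{-p}e^{-aG(z)}\operatorname{sech}(\varepsilon\tau),\qquad |\theta|^j|\nabla^jF|\lesssim F\quad(j\le3). \tag{2.8}$$
The number $aG'$ is a strictly decreasing function of $\bar w_u$. It equals $p-2$ at $\bar w_u=c$ and $p$ at $\bar w_u=0$. Thus $aG'=p-2$ for $z\le1/\varepsilon$. Since the final mean is negative, $aG'$ is a constant greater than $p$ for $z\ge2/\varepsilon$. Therefore
$$\iint F\,d\theta\,d\tau\asymp\int e^{pz-aG(z)}dz\int\operatorname{sech}(\varepsilon\tau)\,d\tau<\infty .$$

*Step 4: minimaxity.* Split the Gaussian convolution by a smooth cutoff at $|\theta-x|\approx|x|/2$. With $z=\log(|x|/\sigma)$, (2.8) gives, for $j\le2$,
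$$\tilde F\asymp\sigma^{-p}e^{-aG(z^+)}\operatorname{sech}(\varepsilon\tau),\qquad|\nabla^j\tilde F|\lesssim(|x|+\sigma)^{-j}\tilde F,$$
and $|\nabla^j(\tilde F-F)|\lesssim\sigma|x|^{-j-1}F$ when $|x|\ge\sigma$. Up to constant factors, $e^{-a\tau}\tilde F$ decreases exponentially in $\tau$, at rates bounded away from $0$ and $\infty$. This dominates the integrals in (2.1) and gives
$$|\xi|\lesssim(|x|+\sqrt s)^{-1},\qquad|\nabla\xi|\lesssim(|x|+\sqrt s)^{-2}. \tag{2.9}$$

Suppose the risk exceeds $p$ at $(\theta_n,\sigma_n)$ for a sequence $\varepsilon_n\to0$. Passing to a subsequence leaves two cases.

First suppose $\theta_n/\sigma_n$ converges, and rescale so that $\sigma_n=1$. Suitably normalized, the priors converge to $|\theta|^{2-p}e^{-\tau}$, and they are bounded by $Ce^{\varepsilon_n|\tau|}$ times this limit. The estimators converge pointwise, and by (2.9) so do the risks. The limit is the generalized Bayes estimator for $|\theta|^{2-p}d\theta\,d(\sigma^{-2})$. This estimator dominates the James–Stein estimator (Kubokawa [4]; see also [6, Remark 1.3]). Its risk is thus everywhere less than $p$, a contradiction.

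Now suppose $|\theta_n|/\sigma_n\to\infty$. On bounded neighbourhoods in $(t,\tau)$, both $u$ and $\log\operatorname{sech}(\varepsilon_n\tau)$ become constant. The definition of $\lambda_u$ then gives $\ell=\lambda_u(\tau-T(t))+o(1)$, where $T'=w_u-2c$. So $\tilde F$ is asymptotic, with two derivatives in $x$, to a multiple of $e^{aT}\hat\mu_u(x,\tau-T)$. By (2.4), (2.6), (2.9) and dominated convergence,
$$\limsup|\theta_n|^2E\,\mathcal R\tilde F(X,\tau_n)\le-\gamma .$$
This contradicts (2.3). Hence (2.7) gives a minimax estimator for all small $\varepsilon$. ∎

## 3. The main result

We now verify the hypotheses of Theorem 1. The Fourier transform of $K$ satisfies
$$\hat K(\omega)=\frac{\Gamma(a+1-i\omega)}{\Gamma(a+1)},\qquad|\hat K(\omega)|\asymp(1+|\omega|)^{a+1/2}e^{-\pi|\omega|/2}. \tag{3.1}$$
For any profile, $P$ therefore extends continuously to the strip $\Sigma=\{|\operatorname{Im}v|\le\pi/2\}$ and is analytic inside it. Call the profile *regular* if $P$ has no zero on $\Sigma$. By (3.1), regularity is an open condition in $C^\infty$.

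The first lemma shows what rapid oscillation can achieve. Its last step is the chattering argument of control theory [12].

**Lemma 1.** *Let $\mu_u$, $0\le u\le1$, be a smooth path of regular profiles. Let $R_1,\dots,R_N$ be $L$-periodic, real on $\mathbb R$, and analytic with positive real part near $\Sigma$. For any real $d_1,\dots,d_N$,*
$$\operatorname{cost}(\mu_0,\mu_1)\le\int_0^1\max_\tau\Big\{\sum_j\frac{|R_j(\tau+d_j+i\pi/2)|}{\mu_u(\tau)}-\mathcal K\Big(\frac{\partial_uf+\sum_jR_j}{P}\Big)\Big\}du .$$

**Proof.** First let $N=1$, and drop the index. By Fourier approximation we may assume that $\log\mu_u$ is a trigonometric polynomial of fixed degree. Then $P$ is entire and has no zero on a strip slightly wider than $\Sigma$. For a real trigonometric polynomial $\chi_u$, put $Z^\pm=\mu_ue^{\pm i\chi_u}$ and
$$\tilde R(v)=Z^+(v-d+i\pi/2)\,Z^-(v-d-i\pi/2)/P(v).$$
The map $\chi\mapsto i\{\chi(\cdot+i\pi/2)-\chi(\cdot-i\pi/2)\}$ is onto the real trigonometric polynomials of mean zero. Approximating $\log(RP)$ by its Fourier sums, we can thus choose $\chi_u$ and $C_u>0$, smooth in $u$, so that $\tilde R/C_u$ is uniformly as close to $R$ on $\Sigma$ as we wish.

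Take a strictly positive even trigonometric polynomial $\Psi(z)=1+2\kappa\cos z+\cdots$ with $\kappa$ close to $1$. Consider the path
$$\mu_u(\tau)\,\Psi\big(\omega\tau+\chi_u(\tau)+\vartheta(u)\big),\qquad \vartheta'(u)=\frac{\omega}{2\kappa C_u|\hat K(\omega)|^2}. \tag{3.2}$$
Let $\omega\to\infty$ through multiples of $2\pi/L$, with $\log\omega\to d$ modulo $L$. For $\varpi\in(2\pi/L)\mathbb Z$, Stirling's formula gives
$$\hat K(\omega+\varpi)/\hat K(\omega)\to e^{-i\varpi d-\pi\varpi/2}. \tag{3.3}$$
The ratio is bounded by $C(1+|\varpi|)^{a+1/2}e^{\pi|\varpi|/2}$.

Write $E=\hat K(\omega)e^{i(\omega v+\vartheta)}$. The first harmonic of $\Psi$ adds $2\kappa\operatorname{Re}(EY_1)$ to $P$ and $-2\kappa\omega^{-1}\operatorname{Re}(EY_2)$ to $\partial_\vartheta f$. By (3.3), both $Y_1$ and $Y_2$ converge to $Z^+(v-d+i\pi/2)$, uniformly on every horizontal strip. Higher harmonics are negligible, because $|\hat K(2\omega)|=o(|\hat K(\omega)|^2)$. Along (3.2), the ratio $\partial_uf/P$ is therefore replaced by
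$$\frac{\partial_uf}P-\frac{\operatorname{Re}(EY_2)}{C_u|\hat K(\omega)|^2P}+\frac{2\kappa\operatorname{Re}(EY_1)\operatorname{Re}(EY_2)}{C_u|\hat K(\omega)|^2P^2}+o(1).$$

Apply $\mathcal K$. By the Riemann–Lebesgue lemma, the third term gives $\kappa\mathcal K(\tilde R/P)/C_u+o(1)$. For the second term, expand $Y_2/P$ in a Fourier series and use the conjugate of (3.3). This is legitimate because $Y_2/P$ converges on a strip wider than $\Sigma$. The result has modulus at most
$$\frac{|Z^+(\tau+i\pi)|}{C_u|P(\tau+d+i\pi/2)|}+o(1)=\frac{|\tilde R(\tau+d+i\pi/2)|}{C_u\,\mu_u(\tau)}+o(1).$$
All these estimates are uniform in $u$ and $\tau$. The straight segments joining the ends of (3.2) to $\mu_0$ and $\mu_1$ cost $o(1)$. This proves the case $N=1$.

In general put $D_j=\mathcal K(R_j/P)-|R_j(\cdot+d_j+i\pi/2)|/\mu_u$. Since $\hat K$ has no zeros, the functions $\mathcal K(g/P)$, with $g$ a trigonometric polynomial, are uniformly dense. For fixed $u$, choose such $g_j$ with $\sum g_j=0$ and with each $\mathcal K(g_j/P)+ND_j$ as close to $\sum_lD_l$ as we wish. The approximation persists near $u$, so finitely many choices cover $[0,1]$.

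Divide $[0,1]$ into short intervals, and each of these into $N$ equal parts. On the $j$th part add $g_j$ to $\partial_uf$. The resulting path has the same ends, and its profiles converge in $C^\infty$ to the original ones, uniformly in $u$, as the mesh tends to zero. Apply the case $N=1$ on each part, with $NR_j$. ∎

**The profiles.** Let $0<\alpha<1/2$ and $1<B<D$, with $\alpha B\le1$. Put $L=2D+4(a+1-\alpha)D$. Let $\psi_0$ be the continuous $L$-periodic function that equals $(a+1-\alpha)v$ on $[-D,D]$ and has slope $-1/2$ on the rest of the period. Let $\psi_1$ be $L$-periodic, equal to $\psi_0$ on $[-B,D]$ and to
$$\max\{\psi_0(v),\ \psi_0(-B)+a(v+B)\}\quad\text{on }[D-L,-B].$$
Put $\psi_u=(1-u)\psi_0+u\psi_1$. Let $k_0$ be the convolution of $e^{z-e^z}$ with a normal density of variance one, located so that $k_0$ has mean zero. Define
$$P_u=\exp(k_0*\psi_u),\qquad q_u(s)=s^{-a-1}P_u(v),\qquad f_u=s^a\int_s^\infty q_u .$$
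For the rest of this section a bar denotes periodization: $\bar g(v)=\sum_ng(v-nL)$.

**Lemma 2.** *For $0\le u\le1$, $P_u$ comes from a regular profile $\mu^{(u)}$. Write $q_u(s)=\int e^{-ys}\nu_u(dy)$. With constants depending only on $a$:*

(a) *$y^{a+1}\mu^{(u)}(\tau)/\Gamma(a+1)\ge\alpha\,\nu_u[0,y]$, and $\nu_u[0,y]\gtrsim q_u(1/y)$.*

(b) *$|P_u|\asymp e^{\psi_u(\operatorname{Re}v)}$ on $\Sigma$, and $0\le-\partial_v\log q_u\le a+3/2$. Also $P_1(v)\gtrsim e^{av-B}$ for $v\le0$.*

(c) *$0\le\partial_uf_u\lesssim e^{-(a+1)B}\sum_ne^{-|v+B-nL|/2}$.*

(d) *As $D\to\infty$, $q_u\to s^{-\alpha}\exp\{u(1-\alpha)\,k_0*(-B-v)^+\}$ and $\nu_0[0,y]\to y^\alpha/\Gamma(1+\alpha)$, locally uniformly.*

**Proof.** The slopes of $\psi_u$ lie in $[-1/2,a+1-\alpha]$. By the form of $k_0$,
$$-(\log q_u)'(s)=\int_0^\infty e^{-ys}\beta(y)\,dy\quad\text{with}\quad\alpha\le\beta\le a+3/2.$$
Thus $q_u$ is completely monotone, and $y\,\nu_u(dy)=(\beta*\nu_u)(y)\,dy$. The density of $\nu_u$ with respect to $\tau$ is therefore $\beta*\nu_u\ge\alpha\nu_u[0,y]$. We write this density as $y^{a+1}\mu^{(u)}/\Gamma(a+1)$.

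The function $\mu^{(u)}$ is periodic by uniqueness of Laplace transforms. It is smooth by (3.1), because $P_u$ is entire, and it is regular because $P_u$ has no zeros. Part (b) follows from the definitions. The inequalities
$$C^{-a-3/2}q_u(1/y)\le q_u(C/y)\le\nu_u[0,y]+e^{1-C}q_u(1/y),$$
with $C$ large, complete (a).

For (c), write $\psi_1-\psi_0=\bar g$, where $g\ge0$ is Lipschitz and supported on an interval $[v_0,-B]$. We claim that
$$P_u\,(k_0*g)\lesssim e^{\psi_0(-B)}e^{-|v+B|/2}.$$
On $[v_0,-B]$, use $P_u\lesssim e^{\psi_0(-B)+a(v+B)}$ and $k_0*g\lesssim1+|v+B|$. For $v<v_0$, use $P_u(v)\le P_u(v_0)e^{(v_0-v)/2}$ and $k_0*g\lesssim e^{v-v_0}$. For $v>-B$, the factor $k_0*g$ decays faster than any exponential. Now (c) follows from $f_u(v)=\int_0^\infty e^{-az}P_u(v+z)\,dz$.

The first limit in (d) is immediate, and the second is the continuity theorem for Laplace transforms. ∎

Let $b$ be the Laplace transform of a smooth nonnegative function supported in $[1,2]$, normalized by $\int s^{a-1}b\,ds=1$. For scales $1=\lambda_1<\lambda_2<\lambda_3$ put
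$$b_i(s)=\lambda_i^{-a}b(s/\lambda_i),\qquad \phi_i(v)=s^ab_i(s),\qquad\gamma_{ij}=-\int s^{a-1}b_ib_j'\,ds .$$
Thus $\int\phi_i\,dv=1$. For $A_i\ge0$, let $[u;A_1,A_2,A_3]$ denote the profile with
$$f=f_u+\varepsilon\sum_iA_i\bar\phi_i .$$
It is at least $\mu^{(u)}$. For any such profile write $q=s^{-a-1}P$. The functions $b_i$ and $b_i'$ decay faster than any power on $\operatorname{Re}s\ge0$. So Lemma 2(b) gives
$$|a\bar\phi_i-\bar\phi_i'|\lesssim|P_u|\ \text{ on }\Sigma,\qquad\bar\phi_i\lesssim e^BP_1\ \text{ on }\mathbb R, \tag{3.4}$$
with constants independent of $B,\alpha,D$. For bounded $A_i$ and small $\varepsilon$, these profiles are therefore regular and satisfy $q_u\le q\le2q_u$.

**The two peaks.** As $\lambda_2\to\infty$, $\gamma_{21}\asymp\lambda_2^{-a}$ and $\gamma_{12}=O(\lambda_2^{-a-1})$. Fix $\lambda_2$ with $\gamma_{21}>\gamma_{12}$. Let
$$\mathcal LA=\operatorname{Div}\nabla A=|x|^p\Delta(|x|^{2-p}A).$$
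On radial functions, $\mathcal L=\partial_t^2-(p-2)\partial_t$. So $\varphi(t)=\int_{-\infty}^t\zeta$ satisfies $-\mathcal L\varphi\ge\zeta$.

Let $x_1$ be a unit vector and let $x_2=(1-\rho)x_1$. Let $\chi\ge0$ be a smooth cutoff that equals $1$ near $x_1$ and is supported in $|x-x_1|<1/2$. For $i=1,2$ put
$$A_i(x)=C_1\varphi(t)+|x|^{p-2}\chi(x)\,(\rho^2+|x-x_i|^2)^{1-p/2}.$$
The last factor is superharmonic. Hence we can fix $C_1$, independently of small $\rho$, so that $-\mathcal LA_i\ge\zeta$. The limits of $A_i$ as $t\to-\infty$ and $t\to+\infty$ are $0$ and $A_\infty=C_1\varphi(\infty)$.

For a vector field $Q$ put $\langle Q\rangle=\int\operatorname{Av}(x\cdot Q)\,dt$, where Av is the mean over the sphere $|x|=e^t$. With $U(z)=(1+|z|^2)^{1-p/2}$, the substitution $x=x_1+\rho z$ gives
$$\rho^{p-3}\langle A_1\nabla A_2\rangle\to\frac1{|S^{p-1}|}\int U(z)\,x_1\cdot\nabla U(z+x_1)\,dz<0 .$$
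The integral converges because $p>3$, and its sign follows by reflection in the plane $z\cdot x_1=-1$. Also $\langle A_j\nabla A_i\rangle+\langle A_i\nabla A_j\rangle=A_\infty^2$. Therefore
$$\sum_{i,j\le2}\gamma_{ij}\langle A_j\nabla A_i\rangle\to-\infty\quad\text{as }\rho\to0, \tag{3.5}$$
while $A_\infty$ stays fixed. This is the only place where asymmetry is used.

Put
$$C_0=1+\sup(A_1+A_2),\qquad A_3=C_0-A_1-A_2,\qquad Q=\sum_{i,j\le3}\gamma_{ij}A_j\nabla A_i,$$
and $C_2=1+2A_\infty|b'(0)|$. Every $\gamma_{ij}$ with an index $3$ tends to zero as $\lambda_3\to\infty$. By (3.5) we can fix $\rho$, and then $\lambda_3$, so that
$$H:=-\langle Q\rangle-\varphi(\infty)\ge14A_\infty C_2+8,\qquad C_0|b_3'(0)|\le1. \tag{3.6}$$

There is a smooth $h$, with derivatives $O(\zeta)$ in the coordinates $(t,x/|x|)$, such that
$$\mathcal Lh+\operatorname{Div}Q\ge\zeta,\qquad h\to0\ \ (t\to-\infty),\qquad h\to H\ \ (t\to+\infty). \tag{3.7}$$
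Indeed, take $h=h_1+h_2-\varphi$, where $h_1(t)=-\int_{-\infty}^t\operatorname{Av}(x\cdot Q)$ and $\mathcal Lh_2=\operatorname{Av}\operatorname{Div}Q-\operatorname{Div}Q$. The last right side has zero spherical means and compact support away from the origin. The Newtonian potential therefore gives a solution $h_2$ that is $O(e^{-|t|})$ with all its derivatives.

From now on, constants may depend on everything fixed so far. Choose $\kappa_0$ with $2/(a+1)<\kappa_0<1$, and put $B=\kappa_0\log(1/\varepsilon)$. Then
$$\varepsilon e^B\to0,\qquad e^{-aB}=o(\varepsilon),\qquad e^{-(a+1)B}=o(\varepsilon^2). \tag{3.8}$$
The remaining parameters are chosen in this order: $\varepsilon$ small, then $\alpha$ sufficiently small, then $D$ sufficiently large. Limits are understood in the same way.

**Lemma 3.** *The family $\mu(x,\cdot)=[1;A_1,A_2,A_3-\varepsilon h]$ satisfies* (i) *and* (ii) *of Theorem 1, with*
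$$\mu^-=[1;0,0,C_0],\qquad\mu^+=[1;A_\infty,A_\infty,C_0-2A_\infty-\varepsilon H].$$

**Proof.** By (3.4), the left side of (ii) is $O(\varepsilon e^B\zeta)$, and $|x||\nabla\log q|=O(\varepsilon\zeta)$. It remains to show $\mathcal S\mu\le0$.

Denote the three coefficients by $A_i^*$. Then $\xi=\bar\xi_0$, where $\xi_0=\varepsilon\sum_ib_i\nabla A_i^*/(sq)$. Put $\sigma_i=-\mathcal LA_i$, so that $\sigma_i\asymp\zeta$ for $i=1,2$, and put
$$W(s)=-s^a\operatorname{Div}\xi_0=\frac{\varepsilon s^{a-1}}q\Big\{\sum_{i\le2}\sigma_i(b_i-b_3)+O\Big(\varepsilon\zeta\sum_ib_i\Big)\Big\}.$$
By summation over periods, it suffices to prove for every $y>0$ that
$$\int e^{-ys}W\,ds\ \ge\ C\varepsilon^2e^B\zeta\int ys\,e^{-ys}s^{a-1}\sum_i\frac{b_i}q\,ds . \tag{3.9}$$

*Large $y$.* Under the probability density proportional to $s^{a-1}e^{-ys}/q$, the mean of $ys$ is bounded. This follows from Lemma 2(b) by integration by parts. The density thus concentrates at $s=0$ as $y\to\infty$, uniformly in the parameters. Since $b_i(0)>b_3(0)$ for $i=1,2$, there is a fixed $y_1$ such that, for $y\ge y_1$, the left side of (3.9) is at least a constant times $\varepsilon\zeta\int s^{a-1}e^{-ys}q^{-1}ds$. The right side is $O(\varepsilon e^B)$ times this quantity.

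*The value $y=0$.* Lemma 2(d) and (3.8) give $\int s^{a-1}b_i/q_1\,ds=1+o(\varepsilon)$. Expanding $1/q$ by means of (3.4), we obtain
$$\int s^a\xi_0\,ds=\varepsilon\sum_i\nabla A_i^*-\varepsilon^2Q+o(\varepsilon^2\zeta/|x|)=-\varepsilon^2(\nabla h+Q)+o(\varepsilon^2\zeta/|x|).$$
The corresponding estimate holds for first derivatives. By (3.7), $\int W\,ds\ge0$.

*The range $0<y\le y_1$.* Let $\hat b(y)=\int s^{a-1}e^{-ys}b\,ds$, which has a strictly negative derivative. Since $q\to1$, dominated convergence gives, uniformly in this range,
$$\int e^{-ys}W\,ds\ge-\int(1-e^{-ys})W\,ds=\varepsilon\sum_{i\le2}\sigma_i\{\hat b(\lambda_iy)-\hat b(\lambda_3y)\}+o(\varepsilon\zeta y)\gtrsim\varepsilon\zeta y .$$
The right side of (3.9) is $O(\varepsilon^2e^B\zeta y)$, so (3.9) follows. ∎

**Lemma 4.** $\operatorname{cost}(\mu^+,\mu^-)<0$.

**Proof.** We return in three legs, each linear in the parameters:
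$$\mu^+\longrightarrow[0;A_\infty,A_\infty,C_0-2A_\infty-\varepsilon(H-1)]\longrightarrow[0;0,0,C_0]\longrightarrow\mu^- .$$
A dot denotes the derivative along a leg. The third leg has nonpositive cost by Lemma 2(c). For the first two we use Lemma 1. Put
$$Jg(\tau)=\int e^{-ys}\,\frac{g(v)}{q(s)}\,dv .$$
By Lemma 2(a),
$$\mu\,\mathcal K(g/P)\ge\alpha\,\nu_u[0,y]\,Jg\qquad\text{whenever }Jg\ge0. \tag{3.10}$$

Let $N_0=4a+7$. For $w\ge2$, let $r$ be the probability density proportional to $(e^{v/w}+e^{-v/(N_0w)})^{-1}$. It has positive real part near $\Sigma$, and $|r(v+i\pi/2)|\le r(v)/\cos(\pi/2w)$. We shall take
$$R(v)=M\,r(v+B'),\qquad M'=M/\cos(\pi/2w).$$

*Claim.* Suppose that $\dot f+\bar R\ge\bar g$ along a leg, where
$$Jg\ge\tfrac14JR\ \text{ on }\mathbb R,\qquad\nu_u[0,y]\,Jg\ge(1+\eta)M'e^{-\alpha\tau}\ \text{ on }[\tau_*,2\alpha^{-2}]. \tag{3.11}$$
Here $w,M,B'$, $\eta>0$ and $\tau_*\ge0$ are independent of $\alpha$ and $D$. Then the ends of the leg can be joined at negative cost.

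To prove the claim, let $\varkappa$ be the probability density proportional to $e^{-\alpha z}$ on $[\alpha^{-1/2},\alpha^{-2}]$. By (3.10), (3.11) and Lemma 2(a,b),
$$\mu\mathcal K(g/P)\gtrsim\alpha R\ \text{ on }\mathbb R,\qquad\mu\mathcal K(g/P)\gtrsim\alpha e^{-\alpha\tau}\ \text{ on }[\tau_*,D],$$
with constants independent of $\alpha$ and $D$. On the other hand, as $\alpha\to0$,
$$(\varkappa*r)(\tau)\le\begin{cases}o(1)\,\alpha R(\tau),&\tau\le\tau_*,\\ (1+o(1))\,\alpha e^{-\alpha\tau},&\tau_*\le\tau\le2\alpha^{-2},\\ Ce^{-(\tau-\alpha^{-2})/w}=o(1)\,\alpha e^{-\alpha\tau},&\tau\ge2\alpha^{-2}.\end{cases}$$
Hence $\mu\mathcal K(g/P)\ge(1+\eta/2)M'\,\varkappa*r$ on $(-\infty,D]$.

Now sum over periods. Arguments beyond $D$ contribute $O_\alpha(e^{-D/w})$ to $\varkappa*\bar r$. As $D\to\infty$, this is negligible against $\alpha\min\bar R\gtrsim\alpha e^{-L/(N_0w)}$. Thus
$$\mu\,\mathcal K\big((\dot f+\bar R)/P\big)>M'\,\varkappa*\bar r\quad\text{everywhere}.$$
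Approximate the convolution by a Riemann sum with nodes $z_j$ and positive weights $\varkappa_j$ of total $1$. Lemma 1, with $R_j=\varkappa_j\bar R$ and $d_j=-B'-z_j$, proves the claim.

*First leg.* Here $\dot f=-\partial_uf_u+\varepsilon^2\bar\phi_3$. Take $w=2$, $B'=B$ and $M=Ce^{-(a+1)B}$, with $C$ so large that $\partial_uf_u\le\bar R/2$. Put $g=R/2+\varepsilon^2\phi_3$. On $[0,D]$,
$$\nu_u[0,y]\,Jg\gtrsim\varepsilon^2e^{-\alpha\tau},$$
with a constant independent of $\varepsilon$. Since $M=o(\varepsilon^2)$, (3.11) holds with $\tau_*=0$ and $\eta=1$.

*Second leg.* Here $u=0$ and $\dot f=\bar g_0$, where
$$g_0=-\varepsilon A_\infty(\phi_1+\phi_2)+\{2\varepsilon A_\infty+\varepsilon^2(H-1)\}\phi_3 .$$
Take $M=12\varepsilon A_\infty$ and $g=R+g_0$. Choose $w$ so large that $M'\le M+\varepsilon^2$. Then choose $B'$ so large that, with $v_*=-B'/2$,
$$\int_{v_*}^\infty R\le\varepsilon^2,\qquad R\ge4\varepsilon A_\infty(\phi_1+\phi_2)\ \text{ on }(-\infty,v_*].$$
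As $D\to\infty$ and then $\alpha\to0$, the function $q$ converges locally uniformly. By (3.6), its limit lies between $1$ and $1+C_2\varepsilon$. With $s_*=e^{v_*}$, it follows that
$$JR\ge\tfrac12Me^{-ys_*},\qquad\varepsilon A_\infty J(\phi_1+\phi_2)\le\tfrac14JR+3\varepsilon A_\infty e^{-ys_*}\le\tfrac34JR .$$
This gives the first part of (3.11).

For $\tau\ge\tau_*=3\log(1/\varepsilon)$, discard the part of $R$ beyond $v_*$ and replace $e^{-ys}$ by $1$, with error $O(\varepsilon^3)$. By (3.6),
$$Jg\ge\{M+2\varepsilon A_\infty+\varepsilon^2(H-2)\}(1-C_2\varepsilon)-2\varepsilon A_\infty-\varepsilon^2\ge M'+\varepsilon^2 .$$
Since $\Gamma(1+\alpha)<1$, Lemma 2(d) gives $\nu_0[0,y]\ge e^{-\alpha\tau}$ on $[\tau_*,2\alpha^{-2}]$ for large $D$. This gives the second part of (3.11), with $\eta=\varepsilon^2/M'$. ∎

A proper Bayes estimator of finite Bayes risk is unique under (1.1), and hence admissible. Theorem 1 and Lemmas 3 and 4 now give our main result.

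**Theorem 2.** *If $m(p-4)=2p$, there is a proper prior on $(\theta,\sigma^2)$ whose Bayes estimator under the loss (1.1) is minimax and admissible. Together with* [11], *such estimators exist whenever $m(p-4)\ge2p$. In the one-sample problem they exist for $p=5$ if $n\ge3$, and for every $p\ge6$ if $n\ge2$.*

## 4. The prior cannot be symmetric

Call $\delta$ rotation equivariant if $\delta(Ox,S)=O\delta(x,S)$ for every orthogonal $O$. The Bayes estimator for a spherically symmetric prior has this property. The use of a differential inequality for the bias below follows Stein [7] and Strawderman [10].

**Theorem 3.** *If $m(p-4)=2p$, no rotation equivariant estimator is both proper Bayes and minimax.*

**Proof.** Suppose that $\delta=X+g$ is equivariant, minimax, and Bayes for a probability measure $\Pi$. Write $V=\sigma^2$, $r=|\theta|$ and $t=\log r$. The bias has the form $b=Eg=-V\beta(t,\tau)\,\theta/r^2$.

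*Step 1: the bias.* Minimaxity gives
$$E|g|^2\le4pV,\qquad E|g|^2\le-2V\operatorname{div}b=2V^2r^{-2}\{\beta_t+(p-2)\beta\}. \tag{4.1}$$
Thus $r^{p-2}\beta$ increases from $0$, and $\beta_t\ge\beta^2/2-(p-2)\beta$. Since $\beta$ cannot blow up at finite $t$, we get $0\le\beta\le2(p-2)$.

Differentiating the sampling density gives $E(Sg)=mVb+2V^2\partial_Vb-V^2\Delta b$. Insert this and (4.1) into $E|g+cS\theta/r^2|^2\ge0$. Since $cm=p$, the result is
$$(p-2)(\beta-p)\le\beta_t-2c\beta_\tau+cVr^{-2}\{\beta_{tt}+(p-4)\beta_t-2(p-2)\beta\}. \tag{4.2}$$
Suppose $\sup\beta>p$, and evaluate (4.2) at a maximum point of $\beta-\epsilon(1+t^2+\tau^2)^{1/2}$. There $|\beta_t|$, $|\beta_\tau|$ and $\beta_{tt}$ are at most $\epsilon$, and $V/r^2\le4p/\beta^2$. Letting $\epsilon\to0$ gives a contradiction. Hence $|b|\le pV/r$.

By (4.1), the second derivatives of $b$ in $\theta$ are $O(1/\sigma)$. For $r\ge4\sigma$, Taylor's formula with step $\sigma(\sigma/r)^{1/2}$ then gives $|\operatorname{div}b|\lesssim(\sigma/r)^{1/2}$. So for all $r>0$,
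$$|b|\le pV/r,\qquad E|g|^2\lesssim V(\sigma/r)^{1/2}. \tag{4.3}$$

*Step 2: the Bayes identity.* For a Lipschitz vector field $\Phi$ with $\Phi(0)=0$, put
$$I_1(\theta,V)=E\operatorname{div}\Phi(X),\qquad I_2(\theta,V)=-E\{g\cdot\Phi(X)\}/V .$$
By (4.1) and (4.3), both are bounded by a constant times $\operatorname{Lip}\Phi$. For $u>0$, let $\varrho=u/(u+V)$ and $\Theta\sim N(\theta,(1-\varrho)VI)$. Tilting the law of $S$ gives
$$T_u:=V^{-1}E\{(\delta-\theta)\cdot\Phi(X)\,e^{-S/2u}\}=\varrho^a\,E\,(I_1-\varrho I_2)(\Theta,\varrho V). \tag{4.4}$$

We claim that $\int T_u\,d\Pi=0$. If $\Phi$ is bounded and $u'<u$, the Bayes property gives $\int(T_u-T_{u'})\,d\Pi=0$. Fubini's theorem applies here because $e^{-S/2u}-e^{-S/2u'}\lesssim Se^{-S/2u}$ and $V^{-1}E\{|X-\theta|Se^{-S/2u}\}$ is bounded. Let $u'\to0$ using (4.4). Then remove the boundedness assumption by projecting $\Phi$ onto large balls, which preserves its Lipschitz bound.

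*Step 3: a test field.* Let $\chi(x)=(1+|x|)^{-1/4}$, $\psi=e^{-A\chi}$ and $\Phi=\psi x$, with $A$ large. Then
$$\operatorname{div}\Phi=\psi\,(p+A|x|\chi^5/4)>0.$$
Take $V\le A^{-2}$ and write $X=\theta+\sigma Z$. The mean value theorem gives
$$|\log\{\psi(X)/\psi(\theta)\}|\le|Z|\min\{1,\chi(\theta)^5(1+|Z|)^{5/4}\}.$$
With $\psi$ and $\chi$ now evaluated at $\theta$, it follows that $\|\Phi(X)-\Phi(\theta)\|_2\lesssim\sigma\psi(1+A\chi)$. For $r\ge1$ we obtain, using (4.3),
$$I_1\ge\psi\,(p-C\chi+A\chi/C),\qquad I_2\le\psi\,(p+CA^{3/4}\chi).$$
So $I_1-I_2\ge\psi\chi$ for $r\ge1$ and large $A$. For $r<1$, (4.1) and (4.3) give $I_1-I_2\ge-CA\exp(-2^{-1/4}A)$.

Take $u=A^{-2}$. Since $I_1\ge0$, (4.4) gives $T_u\ge\varrho^{a+1}E(I_1-I_2)(\Theta,\varrho V)$, where $\varrho V\le A^{-2}$. On a fixed compact set of positive $\Pi$-measure, $\varrho\gtrsim A^{-2}$ and $\Pr(2\le|\Theta|\le3)\gtrsim1$. Therefore
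$$0=\int T_u\,d\Pi\ge C^{-1}A^{-m-2}\exp(-3^{-1/4}A)-CA\exp(-2^{-1/4}A).$$
The right side is positive for large $A$, a contradiction. ∎

## 5. Remarks

Averaging the estimator of Theorem 2 over rotations gives an equivariant minimax estimator, which by Theorem 3 is not proper Bayes. Averaging the prior gives a proper Bayes estimator, which is not minimax. Each property can thus be symmetrized separately, but not both together.

The construction is an existence proof. Its parameters come from a long sequence of limits, and we do not propose the prior (2.7) for practical use.

The argument gives no lower bound on the mass saved in one cycle. It therefore does not decide any case with $m(p-4)<2p$. Among one-sample problems with $p\ge5$ and $n\ge2$, the only one it leaves is $p=5$, $n=2$.
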